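# MEASURING LACK OF FIT IN LARGE-SCALE DATA SETS: MINIMAX RATES UNDER A LABEL BUDGET

Claude

*Autonomous unpublished manuscript*

**Abstract:** In a large data set a working regression model is rarely exactly right, and the practical question is how wrong it is. We study estimation of the $L_p$ norm of the lack of fit when $N$ covariate vectors are available and only $n\le N$ responses can be measured, in any adaptive order. We find the minimax rate, up to constants, for every $1\le p<\infty$. We assume sub-Gaussian errors, a design density bounded above and below, and a bounded lack of fit with known $L_p$ smoothness $s$ in dimension $d$, where $s>d/(2p)$ if $p$ is an even integer. For even $p$, full-data accuracy requires a fixed fraction of all the labels. For every other $p$, polynomially fewer labels suffice. With a sufficiently large pool, the rate is $n^{-1/2}$ for $1<p<2$, is $(\log n/n)^{1/2}$ for $p=1$ and $p=2$, and is polynomially slower for $p>2$. No response-free design attains the root-$n$ rate. For uniform covariates, the same minimax rates hold for the departure from additive, partially linear and varying-coefficient models.

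*Key words and phrases:* Adaptive sampling, measurement constraints, minimax rate, multilevel estimation, nonsmooth functional, semiparametric model, tolerant testing.

## 1. Introduction

Lack-of-fit tests ask whether a regression function belongs to a given model. Kernel tests were developed by Zheng (1996) and Fan and Li (1996). Their minimax theory with all responses observed is well understood; see Guerre and Lavergne (2005) and Ingster and Sapatinas (2009).

Han, Ma, Ren and Wang (2023) considered the case of plentiful covariates and expensive responses. They use a pilot sample to learn the departure along an estimated direction, and then sample from the density that maximizes the asymptotic power of a kernel test. Their work raises a broader question: how much can a limited number of well-chosen labels reveal about a model's fit? A full answer must cover all sampling schemes and all statistics. It should also measure the departure, since an exact null hypothesis is seldom credible in a large data set.

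We therefore estimate the $L_p$ norm of the lack of fit. With all responses observed, this is the problem of Lepski, Nemirovski and Spokoiny (1999). In univariate white noise they found the rate for even $p$, and the rate up to logarithms for other $p$. Han, Jiao and Mukherjee (2020) determined the logarithms over Nikolskii–Besov classes. Cai and Low (2011) treated the $\ell_1$ norm of normal means.

At the other extreme, a very large pool permits near-replication, and the problem resembles nested simulation. For a Lipschitz functional such as the $L_1$ norm, the standard multilevel bound without a margin condition is $n^{-1/2}\log n$ (Giles, 2015). Adaptive replication has been studied for other functionals by Wang et al. (2022), and for tests of representation loss by Zheng and Wang (2027). We know of no earlier minimax theory for $L_p$ norms that involves both the budget and the pool size.

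Our main result, Theorem 1, gives this theory under the conditions of Section 2.1. At $n=N$ it yields the classical rates in multivariate regression with an unknown design. For $p=1$ and a large pool, it improves the multilevel bound by a factor $\sqrt{\log n}$ and shows that no further improvement is possible. The lower bounds hold for all sequential schemes.

Several ingredients come from earlier work. Telescoping over sample sizes is the multilevel idea. Adaptive inner sample sizes appear in Broadie, Du and Moallemi (2011) and Giles and Haji-Ali (2019). Our screening step resembles the sequential tests of Jamieson, Haas and Recht (2016). Polynomial approximation and moment matching follow the three papers on norms cited above.

Section 2 states the results, Section 3 describes the procedure, and Section 4 treats estimated and semiparametric models. Section 5 concludes. The main proofs are in the Appendix, and the remaining proofs are in the Supplementary Material that follows it.

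## 2. Minimax Rates Under a Label Budget

### 2.1. Problem and assumptions

Let $(X_i,Y_i)$, $i\le N$, be independent copies of $(X,Y)$, where
$$Y=G(X)+f(X)+\varepsilon,\qquad X\in[0,1]^d .$$
The working model $G$ is given and $f$ is its lack of fit. Fix $p\in[1,\infty)$. The target is
$$\nu=\|f\|_p=\{E|f(X)|^p\}^{1/p}.$$

All covariates are visible. A *scheme* reveals at most $n$ responses. Each choice may depend on the covariates, the earlier responses and external randomness. A scheme is *response-free* if its choices ignore the responses.

Fix $s>0$ and $C_0\ge1$, and put $s_*=\lfloor s\rfloor+1$.

**Assumption 1.** $X$ has an unknown density with values in $[1/C_0,C_0]$.

**Assumption 2.** $E(e^{\lambda\varepsilon}\mid X)\le e^{C_0\lambda^2/2}$ for all real $\lambda$.

**Assumption 3.** $|f|\le C_0$, and $(\int|\Delta_v^{s_*}f|^pdx)^{1/p}\le C_0|v|^s$ for all $v\in\mathbb R^d$. Here $\Delta_v^{s_*}$ is the difference of order $s_*$ with step $v$, integrated over the set where it is defined.

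**Assumption 4.** If $p$ is an even integer, then $s>d/(2p)$.

Assumption 2 allows heteroscedastic errors of unknown law. Assumption 3 defines a bounded Nikolskii class, which contains a Hölder ball of smoothness $s$. For $p=2$, Assumption 4 is the familiar condition $s>d/4$.

Fix $\alpha\in(0,1/2)$. Let $\mathcal R(n,N)$ be the infimum of those $\delta$ for which some scheme and estimator satisfy $P(|\hat\nu-\nu|>\delta)\le\alpha$ under every law obeying Assumptions 1–3. Constants $c,C,n_0$, and those implicit in $\asymp$, depend only on $(p,s,d,C_0,\alpha)$. Procedures may use these five values.

### 2.2. Main results

The rate has a term due to the budget,
$$
\rho_1(n)=\begin{cases}
(\log n/n)^{1/2},&p=1\text{ or }p=2,\\
n^{-1/2},&1<p<2,\\
\min\{n^{-s/(2s+d-2d/p)},\,n^{-1/p}\},&p>2.
\end{cases}
$$
It also has a term due to the finite pool. With $\Lambda=\log\{e+nN^{-2s/(2s+d)}\}$, this is
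$$
\rho_2(n,N)=\begin{cases}
(n^{1/p}N^{1-1/p})^{-s/(2s+d-d/p)},&p\text{ an even integer},\\
(N\Lambda)^{-s/(2s+d)},&\text{otherwise}.
\end{cases}
$$
Put $\rho=\rho_1+\rho_2$.

**Theorem 1.** *Under Assumptions 1–4, for all $n_0\le n\le N$,*
$$c\rho\le\mathcal R(n,N)\le C\rho .$$
*The lower bound already holds for uniform covariates and standard normal errors.*

The two terms describe different obstacles. The first is the cost of locating departures whose size and extent are unknown. The second arises because a neighbourhood in which $f$ is nearly polynomial contains only finitely many units.

**Corollary 1 (Labels needed for full-data accuracy).** *Suppose Assumptions 1–4 hold and $N\to\infty$.*

*(i) Let $p$ not be an even integer. Put $\omega=2s/(2s+d)$ if $p<2$, and $\omega=\min(2s+d-2d/p,\,sp)/(2s+d)$ if $p>2$, so that $\omega<1$. If $N^{\omega'}\le n\le N$ for a fixed $\omega'>\omega$, then, with constants also depending on $\omega'$,*
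$$\mathcal R(n,N)\asymp\mathcal R(N,N)\asymp(N\log N)^{-s/(2s+d)}.$$

*(ii) If $p$ is an even integer, then $\mathcal R(n,N)=O\{\mathcal R(N,N)\}$ only if $n/N$ is bounded away from zero.*

**Corollary 2 (Checking with a tolerance).** *Under the conditions of Theorem 1, for every $\nu_0\ge0$ one can test $\nu\le\nu_0$ against $\nu\ge\nu_0+C\rho$ with both error probabilities at most $\alpha$. For some $\nu_0=\nu_0(n,N)$, no scheme can do so with the gap $c\rho$.*

The next result shows that the responses must be used in the sampling.

**Theorem 2.** *Let $p\notin\{1,2\}$ and $n_0\le n\le N$. Under Assumptions 1–3, the minimax error over response-free schemes is at least $c\rho_1(n/\log n)$. In particular, for $1<p<2$ it is at least $c(\log n/n)^{1/2}$, however large the pool is.*

## 3. The Sampling Procedure

Let $F(z)=|z|^p$, with $F'(0)=0$, and let
$$\Psi(z,y)=F(z)+F'(z)(y-z)$$
be the tangent to $F$ at $z$. We build near-replicates, and then estimate $E\,F\{f(X)\}$ by a telescoping sum of tangents. Below, $\kappa_1,\kappa_2,\kappa_3$ are large constants and $c_1,c_2$ are small constants.

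**Step 1 (Replicates).** Reserve the covariates of half of the pool as *anchors*. Partition $[0,1]^d$ into cubic cells of side $h$, where $h^s\asymp\rho$. In each cell, place small disjoint boxes around the nodes of an interior tensor grid with $s_*+1$ nodes per axis. The sides of the boxes are a small fixed multiple of $h$.

For a cell $I$, take the $i$th unit of the other half of the pool in each of its boxes. Let $R_{I,i}$ be the polynomial of degree at most $s_*$ in each coordinate that interpolates their residuals $Y-G(X)$. We use $i\le k=\lfloor cNh^d\rfloor$. A replicate is computed only when needed, and costs a bounded number of labels.

Put $\mu(x)=ER_{I,i}(x)$ for $x\in I$. This function is bounded by Lemma A.1 below. After rescaling the residuals by a constant, we assume $|\mu|\le1$.

**Step 2 (Averaging a probe).** A *probe* $T$ reads values $R_{I,i}(x)$ at one point $x$, one at a time, and returns a number. Suppose it never reads more than $t\le k$ values. Divide the replicates of each cell into $\lfloor k/t\rfloor$ blocks of length $t$. Draw a Poisson$(\lambda)$ number of fresh anchors, and run $T$ at each anchor on a uniformly chosen block of its cell. Let $\hat E(T;\lambda)$ be the sum of the outputs divided by $\lambda$.

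**Step 3 (Screened tangents).** Put $a_l=2^{-l}$ and $t_l=4^l$. Let $J$ be the largest $l$ with $t_l\le\min(\rho^{-2},c_1k)$. For a cut-off $l_0\le J$ chosen in Step 5, put $r_l=(l_0-l)_+$.

If $r_l=0$, let $z_l$ be the mean of $t_l$ values. If $r_l\ge1$, read batches of $\kappa_1t_l$ values. Let $\bar y_j$ be the mean of the first $j$ batches, and proceed as follows.

- If $|\bar y_j|\le2a_l$, stop and set $z_l=0$.
- Otherwise, if $j\bar y_j^2\ge r_la_l^2$, stop and let $z_l$ be the mean of $t_l$ fresh values.
- Otherwise, read another batch.

This takes at most $r_l$ batches. Set $z_{-1}=0$. For $0\le l\le J$, the probe $T_l$ computes $z_l$, $z_{l-1}$ and a mean $y$ of $t_l$ values, all from separate values. It returns
$$T_l=\Psi(z_l,y)-\Psi(z_{l-1},y).$$

**Step 4 (Terminal correction).** For even $p$, let $z,y_1,\dots,y_p$ be separate means of $t_J$ values, and put
$$T_*=\sum_{j=2}^p\binom pjz^{p-j}\prod_{i\le j}(y_i-z).$$

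For other $p$, put $K=\lceil c_2a_J^2/\rho^2\rceil$ and $W=\kappa_2a_J\sqrt K$. Let $P_K$ be the best uniform approximation of degree at most $K$ to $F$ on $[-W,W]$. Take separate means $z,y$ of $t_J$ values and $y_1,\dots,y_K$ of $\lfloor t_J/K\rfloor$ values. Obtain $\hat P_K$ from $P_K(x)$ by replacing each $x^j$ with $y_1\cdots y_j$, and put
$$T_*=1\{|z|\le W/2\}\{\hat P_K-\Psi(z,y)\}.$$

Every probe reads at most $Ct_J$ values. We choose $c_1$ so that this is at most $k$.

**Step 5 (Allocation).** Let $u\in[\rho,1]$ be a power of two, intended as an upper bound on $\|\mu\|_p$, and let $0<b\le n$. Take $l_0=J$ if $p=1$. If $p>1$, define $l_0$ by $a_{l_0}=\max(u,a_J)$.

Fix $\eta\in(0,1)$, with $\eta\le p-1$ if $p>1$ and $\eta\le|p-2|$ if $p\ne2$. Put $A=\min\{1,Cu\rho^{-d/(sp)}\}$, with $C$ from Lemma A.1(ii), and
$$
w_l=2^{-\eta|l-l_0|}+\begin{cases}1/\log n,&p\in\{1,2\},\\0,&1<p<2,\\(a_l/A)^\eta1\{a_l\le A\},&p>2.\end{cases}
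$$
Define
$$\hat Q(u,b)=\sum_{l=0}^J\hat E(T_l;bw_l/t_l)+\hat E(T_*;b/t_J).$$

**Step 6 (Pilot and main run).** Start at $u=1$. Halve $u$ as long as $u\ge\kappa_3\rho$ and $\hat Q(u,n\rho/u)\le(u/3)^p$. At the final value $\hat u$, return
$$\hat\nu=\{\hat Q(\hat u,n)\}_+^{1/p}.$$

As described, the procedure requests $O(n)$ labels with high probability. To respect the budget exactly, run it with $cn$ in place of $n$. Return zero if it would request more than $n/2$ labels, counted with multiplicity, or would need a unit that is not in the pool.

## 4. Estimated and Semiparametric Models

Let $m(x)=E(Y\mid X=x)$. Suppose a parametric model is fitted on $\lfloor n/2\rfloor$ separate units, with $\|G(\cdot;\hat\beta)-G(\cdot;\beta^*)\|_p=O_P(n^{-1/2})$. Suppose also that $m-G(\cdot;\beta)$ satisfies Assumption 3 for every $\beta$. Conditioning on $\hat\beta$ and using the triangle inequality, we estimate $\|m-G(\cdot;\beta^*)\|_p$ with error $O_P(\rho)$.

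This argument fails for semiparametric models, because the error in estimating the unknown functions can exceed $\rho$. The sampling design can remove those functions instead. For $d\ge2$, let $\Pi$ be the $L_2$ projection onto one of the following spaces:
$$\Big\{\sum_jg_j(x_j)\Big\},\qquad\Big\{g(x_1)+\sum_{j\ge2}\beta_jx_j\Big\},\qquad\Big\{g_1(x_1)+\sum_{j\ge2}g_j(x_1)x_j\Big\}.$$

**Theorem 3.** *Let $X$ be uniform and $Y=m(X)+\varepsilon$. Suppose Assumptions 2–4 hold with $m$ in place of $f$. For each of the three spaces and all $n_0\le n\le N$, the minimax error for $\|m-\Pi m\|_p$ is of order $\rho$.*

## 5. Concluding Remarks

The value of unlabeled covariates depends on how lack of fit is measured. For even $p$, the pool term corresponds to an effective sample size $n^{1/p}N^{1-1/p}$. For other $p$, a polynomially small subsample can be as accurate, in order, as the whole data set.

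We have not optimized the constants or studied finite-sample performance. Unknown smoothness, even $p$ with $s\le d/(2p)$, and Theorem 3 under a general design are not covered here.

## Appendix

Write $E_x$ for expectation given that the anchor is $x$, and $\mu$ for $\mu(x)$. Plain $E$ also averages over the anchor. Throughout, $n$ is large, and limits are uniform in $N\ge n$. Lemmas A.1–A.8 are proved in Section S2.

### A.1. The upper bound

Extend both halves of the pool to infinite independent sequences, so that every anchor and replicate is defined.

**Lemma A.1.** *(i) The replicates are independent, and identically distributed within a cell. A mean $\bar y$ of $t$ values at $x$ satisfies $P(|\bar y-\mu(x)|>v)\le2e^{-ctv^2}$.*

*(ii) $|\mu|\le C$, $\|\mu-f\|_p\le C\rho$, and $\sup|\mu|\le C\rho^{-d/(sp)}\|\mu\|_p$.*

*(iii) With probability tending to one, the first $k$ replicates of every cell use only units in the actual pool.*

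**Lemma A.2.** *Let the probes $T^{(i)}$ read at most $t^{(i)}\le k$ values. Then $\sum_i\hat E(T^{(i)};\lambda_i)$ has mean $\sum_iET^{(i)}$ and standard deviation at most*
$$\Big\{\sum_i E(T^{(i)})^2/\lambda_i\Big\}^{1/2}+C\sum_i\big\{t^{(i)}E(T^{(i)})^2/N\big\}^{1/2}.$$

**Lemma A.3.** *Put $e_l=(a_l/\mu)^2$ if $|\mu|>a_l$, and $e_l=0$ otherwise. The probe $T_l$ reads at most $C(1+r_l)t_l$ values. Given $x$, it reads at most $C(1+r_le_l)t_l$ values in expectation, and*
$$t_lE_xT_l^2\le C\{|\mu|^{2p-2}e_l+a_l^{2p-2}2^{-2pr_l}\}.$$

**Lemma A.4.** *We have*
$$\Big|E_x\Big(T_*+\sum_lT_l\Big)-|\mu|^p\Big|\le C(\rho^p+\rho|\mu|^{p-1}),\qquad t_JE_xT_*^2\le C(\Gamma a_J^{2p-2}+|\mu|^{2p-2}).$$
*Here $\Gamma=1$ for even $p$. Otherwise $\Gamma=C_1^K$, where $C_1\ge1$ does not depend on $c_2$.*

**Lemma A.5.** *We have $n^{-1/2}\le\rho\le n^{-c}$ and $N\rho_2^{d/s}\ge N^c$. If $c_2$ is small, then*
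$$\Gamma a_J^{2p-2}\le Cn\rho^{2p},\qquad N\rho^{2+d(p-2)_+/(sp)}\ge\log^3n.\tag{A.1}$$
*Also $K\le t_J$ when $p$ is not even.*

**Proposition A.1.** *If $\|\mu\|_p\le u$, then $\hat Q(u,b)$ requests at most $Cb$ labels in expectation, and*
$$E\{\hat Q(u,b)-\|\mu\|_p^p\}^2\le Cu^{2p-2}\rho^2n/b.$$

*Proof.* **Cost.** Since $J\le\log n$, we have $\sum_lw_l\le C$. By Lemma A.3, the expected cost is at most $Cb\{1+\sum_lw_l(1+r_lEe_l)\}$. If $p>1$, Markov's inequality gives $r_lEe_l\le r_l(u/a_l)^p\le r_l2^{-pr_l}\le1$. If $p=1$, then $w_lr_l\le C$ and $\sum_le_l\le2$. In both cases the cost is at most $Cb$.

**Bias.** By Lemma A.4 and $\rho\le u$, the bias is at most $Cu^{p-1}\rho$.

**Variance.** Put $\bar a=a_{l_0}$ and $V=u^{2p-2}n\rho^2$. Lemma A.5 gives
$$\bar a^{2p-2}+\Gamma a_J^{2p-2}\le CV.\tag{A.2}$$
If $p\le2$, then $E|\mu|^{2p-2}\le u^{2p-2}\le V$. If $p>2$, then $|\mu|\le A$, and $\rho\ge\rho_1$ gives
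$$E|\mu|^{2p-2}\le A^{p-2}u^p\le Cu^{2p-2}\min\{\rho^{2-p},\rho^{-d(p-2)/(sp)}\}\le CV.\tag{A.3}$$

The second term in the bound of Lemma A.3 satisfies
$$a_l^{2p-2}2^{-2pr_l}\le\bar a^{2p-2}4^{-\eta|l-l_0|}.\tag{A.4}$$
For $p=1$ this uses the fact that there are no levels beyond $l_0$. Dividing (A.4) by $w_l$ and summing gives at most $CV$.

The first term in that bound leads to $S=E(|\mu|^{2p-2}\sum_le_l/w_l)$. There are three cases.

- If $p\in\{1,2\}$, then $S\le2u^{2p-2}\log n\le CV$.
- If $1<p<2$, put $v=|\mu|/\bar a$. Summing geometric series gives $\sum_le_l/w_l\le C(v^\eta+v^{-\eta})$. Since $0\le2p-2\pm\eta\le p$, we get $S\le C\bar a^{2p-2}E(1+v^p)\le CV$.
- If $p>2$, then $\sum_le_l/w_l\le C(A/|\mu|)^\eta$. Hence $S\le CA^{p-2}u^p\le CV$ by (A.3).

We also have $t_JET_*^2\le CV$. The first term in Lemma A.2 is therefore at most $C(V/b)^{1/2}$.

Now consider the second term in Lemma A.2. The contributions of $T_*$ and of (A.4) total at most $C(V/N)^{1/2}$, since the geometric decay absorbs the factors $1+r_l$. The remainder is at most
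$$C\{N^{-1}(\log n)^3E|\mu|^{2p-2}\}^{1/2}.$$
We have $E|\mu|^{2p-2}\le Cu^{2p-2}\rho^{-d(p-2)_+/(sp)}$, so (A.1) bounds this by $Cu^{p-1}\rho$. As $b\le n\le N$, the proof is complete. □

**Proof of the upper bound in Theorem 1.** Put $\nu'=\|\mu\|_p\le1$. Define all possible runs on one probability space, with independent anchors. For $u\ge\nu'$, Proposition A.1 and Chebyshev's inequality give
$$P\{|\hat Q(u,n\rho/u)-\nu'^p|\ge(3^{-p}-4^{-p})u^p\}\le C\rho/u.$$
The sum over dyadic $u\ge\max(\nu',\kappa_3\rho)$ is at most $C/\kappa_3\le\alpha/4$.

Outside these events, halving at $u$ implies $\nu'\le u/2$, and stopping at $u\ge\kappa_3\rho$ implies $\nu'>u/4$. Thus $\hat u\ge\nu'$, and either $\hat u<4\nu'$ or $\hat u\in[\kappa_3\rho/2,\kappa_3\rho)$. This leaves at most three nonrandom values for $\hat u$. A union bound over them shows that, outside a further event of probability $\alpha/4$,
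$$|\hat Q(\hat u,n)-\nu'^p|\le C\hat u^{p-1}\rho.$$

For $x,y\ge0$ we have $|x-y|\max(x,y)^{p-1}\le|x^p-y^p|$, and hence also $|x-y|^p\le|x^p-y^p|$. Use the first inequality when $\hat u<4\nu'$, and the second otherwise. We obtain $|\hat\nu-\nu'|\le C\rho$. Lemma A.1 gives $|\nu'-\nu|\le C\rho$.

The runs considered above have total expected cost at most $Cn$. By Markov's inequality, their cost exceeds $4Cn/\alpha$ with probability at most $\alpha/4$. Replacing $n$ by $cn$ brings this bound below $n/2$, and changes $\rho$ only by a constant factor. Each anchor used causes a label request, so the reserved anchors suffice. Lemma A.1(iii) completes the proof. □

### A.2. The lower bounds

Let $X$ be uniform and $\varepsilon\sim N(0,1)$. Fix a nonzero smooth $\psi_0$ supported in $(0,1)$, with $|\psi_0|\le1$ and $\int\psi_0=\int x\psi_0=0$. Put $\psi(x)=\prod_i\psi_0(x_i)$.

For a partition into $M=h^{-d}$ cells, let $\psi_j$ be $\psi$ translated and dilated to cell $j$, and put $f_\theta=\sum_j\theta_j\psi_j$. With $|\theta|_p^p=M^{-1}\sum_j|\theta_j|^p$,
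$$\|f_\theta\|_p=\|\psi\|_p|\theta|_p,\qquad\|\Delta_v^{s_*}f_\theta\|_p\le C|\theta|_p\min\{1,(|v|/h)^{s_*}\}.$$
Hence Assumption 3 holds if $\max_j|\theta_j|\le1$ and $|\theta|_p\le ch^s$.

A residual at a point $x$ of cell $j$ can be simulated from one $N(\theta_j,1)$ draw. Multiply the draw by $\psi_j(x)$, and add independent $N\{0,1-\psi_j^2(x)\}$ noise. We may therefore let the scheme observe these draws.

Let $\tau_j$ be the number of draws from cell $j$, and $S_j$ their sum. Suppose the $\theta_j$ are independent with law $\pi_i$, and let $P^i$ be the law of the observed record. The selection probabilities cancel in likelihood ratios. Thus the density of $P^i$ relative to the law under $\theta=0$ is $\prod_j\ell_i(\tau_j,S_j)$, where
$$\ell_i(t,x)=\int e^{\theta x-\theta^2t/2}\pi_i(d\theta).$$

Let $E_j$ denote expectation when $\theta_j=0$ and the other coefficients have law $\pi_0$. Under $E_j$ we can write $S_j=B_{\tau_j}$ for a Brownian motion $B$. The count $\tau_j$ is a bounded stopping time once all other randomness is placed in the initial σ-field.

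**Lemma A.6.** *If $\pi_0(\{0\})\ge1/2$ and $\pi_1\ge\pi_0/2$, then $\sum_jE_j\tau_j\le2n$ and*
$$\mathrm{KL}(P^0,P^1)\le\sum_jE_j\frac{(\ell_1-\ell_0)^2}{\ell_0}(\tau_j,S_j).$$

**Lemma A.7.** *For a bounded stopping time $\tau$, put $L_a=\cosh(aB_\tau)e^{-a^2\tau/2}$. Then*
$$|\min(L_a,2)-1|\le C\min\{1,a^2(\tau+B_\tau^2)\},\qquad\sum_{a\in2^{\mathbb Z}}a^{-2}E(L_a;L_a>2)\le CE\tau.$$

Let $\gamma_a$ be the uniform law on $\{-a,a\}$, so that $\gamma_0$ is the point mass at zero.

**Lemma A.8.** *Let $\sigma_0,\sigma_1$ be laws on $[-A',A']$ whose moments of order less than $K'$ agree. Put $\pi_0=(\gamma_0+\sigma_0)/2$ and $\pi_1=\pi_0+(\sigma_1-\sigma_0)/4$. If $\tau_j\le k'$ for all $j$, and $\zeta=4eA'(k'/K')^{1/2}\le1/2$, then*
$$\mathrm{KL}(P^0,P^1)\le16(n/k')\zeta^{2K'}.$$

**Proof of the lower bound in Theorem 1.** We use two fuzzy hypotheses. Suppose that, with probability tending to one, two priors give admissible functions with $\nu\le\nu_0$ and $\nu\ge\nu_0+\delta$, respectively. If the divergence is a sufficiently small constant, Pinsker's inequality bounds the total variation by $(1-2\alpha)/2$. Then no test has both errors at most $\alpha$, and no estimator has accuracy $\delta/3$ with probability $1-\alpha$. It suffices to treat $\rho_1$ and $\rho_2$ separately.

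*Case 1: the bound $n^{-1/2}$, for all $p$.* Take $h=1$, and compare $\theta=0$ with $\theta=cn^{-1/2}$. The divergence is at most $c^2/2$.

*Case 2: $\rho_1$ for $p>2$.* If $s\ge d/p$, take $h\asymp n^{-1/(2s+d-2d/p)}$ and $a=ch^{s-d/p}$. Otherwise take $h\asymp n^{-1/d}$ and $a=c$. In both cases $a\psi_j$ is admissible, has norm of order $c\rho_1$, and satisfies $a^2nh^d\le Cc^2$. Under $\theta=0$, some cell has $E\tau_j\le nh^d$. The divergence from $f=0$ to $f=a\psi_j$ is then at most $Cc^2$.

For the next two cases, take $h=1/\lceil n^{1/(2s+d)}\rceil$. Let $\mathcal A$ be the set of powers of two in $[n^{-1/2}\log n,\,ch^s]$, and put $H=|\mathcal A|\asymp\log n$. Let $\delta=c_3(H/n)^{1/2}$, with $c_3$ small. Every $\theta$ whose entries are zero or have modulus in $\mathcal A$ is admissible.

*Case 3: $\rho_1$ for $p=1$.* Take
$$\pi_0=\frac{\gamma_0}2+\frac1{2H}\sum_{a\in\mathcal A}\gamma_a,\qquad\pi_1=\pi_0+\frac\delta H\sum_{a\in\mathcal A}\frac{\gamma_a-\gamma_0}a .$$
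The mass removed from zero tends to zero, so Lemma A.6 applies. The means of $|\theta|_1$ differ by $\delta$. Its standard deviations are at most $h^{s+d/2}\le n^{-1/2}=o(\delta)$.

Write $\ell_1-\ell_0=U_1+U_2$, where
$$U_1=\frac\delta H\sum_a\frac{\min(L_a,2)-1}a,\qquad U_2=\frac\delta H\sum_a\frac{(L_a-2)_+}a.$$
For $v\ge0$ we have $\sum_aa^{-1}\min(1,a^2v)\le C\sqrt v$. Lemma A.7 therefore gives $U_1^2\le C(\delta/H)^2(\tau+B_\tau^2)$. Since $\sum_aL_a\le2H\ell_0$, the Cauchy–Schwarz inequality gives
$$\frac{U_2^2}{\ell_0}\le\frac{2\delta^2}H\sum_aa^{-2}L_a1\{L_a>2\}.$$
Now use $\ell_0\ge1/2$, $EB_\tau^2=E\tau$, and Lemmas A.6 and A.7. They give $\mathrm{KL}\le Cn\delta^2/H=Cc_3^2$.

*Case 4: $\rho_1$ for $p=2$.* Take $\pi_0=\gamma_0$, and let $L_{a,j}$ denote $L_a$ for cell $j$. By Lemma A.7, some $a\in\mathcal A$ satisfies
$$\sum_jE(L_{a,j};L_{a,j}>2)\le Cna^2/H.$$
Put $q=\delta^2/a^2\le C/H$ and $\pi_1=(1-q)\gamma_0+q\gamma_a$. Since $qM\ge n\delta^2\to\infty$, we have $|\theta|_2/\delta\to1$ in probability under $\pi_1$.

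The variables $Z_j=q(L_{a,j}-1)$ have mean zero under $P^0$, so $\mathrm{KL}=\sum_jE\{Z_j-\log(1+Z_j)\}$. The summand is at most $qL_{a,j}$ when $L_{a,j}>2$, and at most $Z_j^2$ otherwise. Hence
$$\mathrm{KL}\le Cqna^2/H+Cq^2a^2n\le Cc_3^2.$$

For the last two cases, take $h^s\asymp\rho_2$, $a=c_4h^s$ with $c_4$ small, and $k'=2Nh^d$. By Lemma A.5 and the Chernoff bound, every cell contains at most $k'$ units with probability tending to one. We condition on such covariates.

*Case 5: $\rho_2$ for even $p$.* By Case 1, we may assume $n\rho_2^2\ge1$. The definition of $\rho_2$ reads
$$n\rho_2^2\,(N\rho_2^{2+d/s})^{p-1}=1,$$
so $a^2k'\le Cc_4^2$. Let $\sigma_0,\sigma_1$ be the normalized negative and positive parts of the Legendre polynomial of degree $p$ on $[-a,a]$. Their moments of order less than $p$ agree, and their $p$th moments differ by $ca^p$.

Lemma A.8, with $K'=p$, gives $\mathrm{KL}\le Cnk'^{p-1}a^{2p}\le Cc_4^{2p}$. Since $M\to\infty$, the law of large numbers separates the norms by $ca$.

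*Case 6: $\rho_2$ for other $p$.* Choose a nonzero Schwartz function $\chi$ whose Fourier transform is even, nonnegative and supported in $1\le|\xi|\le2$. Then $\chi$ is real and $\int\chi=0$. Normalize it so that its positive and negative parts are probability densities. Let $\sigma_0,\sigma_1$ be their images under
$$y\mapsto aK'\sin(y/K'),\qquad K'=\lceil C_2\Lambda\rceil.$$
For $i<K'$, the function $\sin^i(y/K')$ has all its frequencies in $(-1,1)$. Hence the moments of order less than $K'$ agree.

By dominated convergence and Lemma S.4,
$$\int|K'\sin(y/K')|^p\chi(y)\,dy\longrightarrow\int|y|^p\chi(y)\,dy\ne0\qquad(K'\to\infty).$$
For large $C_2$, the $p$th absolute moments therefore differ by at least $ca^p$. The $2p$th absolute moments are at most $Ca^{2p}$, because $|K'\sin(y/K')|\le|y|$. Also $aK'\to0$. By Chebyshev's inequality, with probability tending to one the functions are admissible and their norms are separated by $ca$.

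In Lemma A.8, take $A'=aK'$. Since $k'\asymp(\Lambda\rho_2^2)^{-1}$, we have $\zeta^2\le CC_2c_4^2$ and $n/k'\le C\Lambda e^\Lambda$. Choose $C_2$ large, and then $c_4$ so small that $\zeta\le1/2$. The divergence is at most $C\Lambda e^\Lambda4^{-C_2\Lambda}$, which is as small as required. □

Corollary 1 follows by comparing $\rho_1$ with $\rho_2$. The first assertion of Corollary 2 follows by thresholding $\hat\nu$, and the second is contained in Cases 1–6.

**Proof of Theorem 2.** For a response-free scheme, the counts $\tau_j$ are independent of the draws.

First let $1<p<2$, and use $h,\mathcal A,H,\delta$ from Case 3. For $a\in\mathcal A$, take
$$\pi_0=(\gamma_0+\gamma_a)/2,\qquad\pi_1=\pi_0+(\delta/a)(\gamma_a-\gamma_0).$$
The means of $|\theta|_p^p/a^p$ are $1/2$ and $1/2+\delta/a$. The standard deviations are at most $M^{-1/2}=o(\delta/a)$. Hence the norms are separated by $c\delta$.

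Given $\tau$, we have $EL_a=1$ and $EL_a^2=\cosh(a^2\tau)$. Therefore $E\{(L_a-1)^2/(1+L_a)\}\le C\min(1,a^4\tau^2)$. Lemma A.6 gives
$$\mathrm{KL}\le C\delta^2a^{-2}\sum_jE\min(1,a^4\tau_j^2).$$
The sum of the right side over $a\in\mathcal A$ is at most $Cn\delta^2$. Thus some $a$ has $\mathrm{KL}\le Cc_3^2$.

Now let $p>2$. Take $h$ and $a$ from Case 2 with $n/\log n$ in place of $n$. Then $a^2nh^d\le Cc^2\log n$, and $M$ is at least a fixed positive power of $n$. Compare $f=0$ with $f=a\psi_j$, where $j$ is uniform.

Fix a small $\epsilon>0$. Given the design, at least $(1-\epsilon)M$ cells have $\tau_j\le nh^d/\epsilon$. The mixture over these cells has chi-squared divergence from the null at most $\exp(a^2nh^d/\epsilon)/\{(1-\epsilon)M\}$. This tends to zero if $c$ is small. The total variation is therefore at most $\epsilon+o(1)$. □

## Supplementary Material

This part states the classical results that we use, proves Lemmas A.1–A.8, and treats the semiparametric models.

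### S1. Useful lemmas

The first two lemmas come from approximation theory.

**Lemma S.1** (Whitney's estimate; DeVore and Popov, 1988). *Under Assumption 3, there is a function $f_h$, polynomial of degree less than $s_*$ on each cell of side $h$, with $(\int|f-f_h|^pdx)^{1/p}\le Ch^s$.*

**Lemma S.2** (DeVore and Lorentz, 1993). *For $K\ge1$, the error of best uniform approximation of $|x|^p$ on $[-1,1]$ by polynomials of degree at most $K$ is at most $C_pK^{-p}$. If such a polynomial is bounded by one on $[-1,1]$, its coefficients have absolute sum at most $3^{K+1}$.*

The second assertion follows by expanding in Chebyshev polynomials. The next lemma is the Burkholder–Davis–Gundy inequality with an explicit constant.

**Lemma S.3** (Davis, 1976; Carlen and Krée, 1991). *For a bounded stopping time $\tau$ and $q\ge2$, $\|B_\tau\|_q\le2\sqrt q\,\|\sqrt\tau\|_q$.*

**Lemma S.4** (Gel'fand and Shilov, 1964). *Away from the origin, the Fourier transform of $|y|^p$ is $C_p\sin(\pi p/2)|\xi|^{-p-1}$, with $C_p\ne0$.*

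### S2. Proofs of Lemmas

**Proof of Lemma A.1.** The successive visits of an i.i.d. sequence to disjoint sets form independent i.i.d. sequences. This gives the independence.

Interpolation on a tensor grid is nonsingular. By continuity it remains uniformly so when the nodes move within sufficiently small boxes. Thus $R_{I,i}(x)$ is a combination of a fixed number of residuals, with bounded weights that depend only on the covariates. Assumptions 2 and 3 give the tail bound and $|\mu|\le C$.

Interpolation reproduces the function $f_h$ of Lemma S.1. By Assumption 1, on each cell $I$,
$$|\mu-f_h|\le Ch^{-d}\int_I|f-f_h|\,dx.$$
Jensen's inequality now gives $\|\mu-f\|_p\le Ch^s$. On each cell, $\mu$ is a polynomial of bounded degree. Equivalence of norms gives $\sup|\mu|\le Ch^{-d/p}\|\mu\|_p$.

Finally, there are $O(N)$ boxes. Each has expected count at least $cNh^d\ge cN^c$, by Lemma A.5. The Chernoff bound and a union bound prove (iii). □

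**Proof of Lemma A.2.** The mean is immediate. Given all the replicates, the averages are independent compound Poisson variables. Their expected conditional variances are $E(T^{(i)})^2/\lambda_i$, which gives the first term.

For a single probe, put $g=\lfloor k/t\rfloor$. The conditional mean of its average is
$$\sum_I\sum_{v\le g}g^{-1}\int_IT(x;\text{block }v)\,dP_X(x).$$
The summands are independent. By the Cauchy–Schwarz inequality, the variance is at most $g^{-1}\max_IP_X(I)\,ET^2\le CtET^2/N$. Minkowski's inequality finishes the proof. □

**Proof of Lemma A.3.** Consider the screening at a level with $r\ge1$, and drop the subscript.

Suppose $|\mu|\le a$. Continuing beyond batch $j$ requires $|\bar y_j-\mu|>a$, which has probability at most $2e^{-c\kappa_1j}$. So the expected number of batches is bounded. Passing the screen at batch $j$ requires
$$|\bar y_j-\mu|\ge|\bar y_j|/2\ge(a/2)\sqrt{r/j}.$$
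Hence $P(z\ne0)\le2re^{-c\kappa_1r/4}\le C2^{-4pr}$ for large $\kappa_1$.

Suppose $|\mu|>a$. For $j\ge4ra^2/\mu^2$, continuing requires $|\bar y_j|<|\mu|/2$. This has probability at most $2e^{-cj\mu^2/a^2}$. So the expected number of batches is at most $C(1+ra^2/\mu^2)$. If $|\mu|>4a$, failing the screen also requires $|\bar y_j|<|\mu|/2$ for some $j$. Enlarging $C$ to cover $a<|\mu|\le4a$, the probability of failing is at most $Ce^{-c\mu^2/a^2}$.

Applying these bounds at levels $l$ and $l-1$ proves the claims about cost.

For the second moment, note that $|\Psi(z,y)|\le C(|z|^p+|y|^p)$. Thus $E_xT_l^4\le C(|\mu|+a_l)^{4p}$.

If $|\mu|\le a_l$, then $T_l=0$ unless $z_l\ne0$ or $z_{l-1}\ne0$. This event has probability at most $C2^{-4pr_l}$. The Cauchy–Schwarz inequality gives $E_xT_l^2\le Ca_l^{2p}2^{-2pr_l}$.

If $|\mu|>a_l$, then $l\ge1$. Outside an event of probability at most $Ce^{-c\mu^2/a_l^2}$, each of $z_l,z_{l-1},y$ is a sample mean within $|\mu|/2$ of $\mu$. On that interval $|F''|\le C|\mu|^{p-2}$, and so
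$$|T_l|\le C|\mu|^{p-2}\{(y-z_l)^2+(y-z_{l-1})^2\}.$$
The exceptional event contributes at most $C|\mu|^{2p}e^{-c\mu^2/(2a_l^2)}$ to the second moment. Therefore $E_xT_l^2\le C|\mu|^{2p-4}a_l^4$. □

**Proof of Lemma A.4.** Write $a=a_J$. Since $\Psi$ is affine in $y$ and $r_J=0$, the sum $\sum_lE_xT_l$ telescopes to $E_x\Psi(z,\mu)$, where $z$ is a mean of $t_J$ values. Put $D=F(\mu)-\Psi(z,\mu)$. The bias is $E_xT_*-E_xD$.

For even $p$, the binomial theorem gives $E_x(T_*\mid z)=D$, so there is no bias. Moreover,
$$E_xT_*^2\le C\sum_{j=2}^p(|\mu|+a)^{2p-2j}a^{2j}\le C(a^{2p}+a^2|\mu|^{2p-2}).$$

Now let $p$ not be even. For large $\kappa_2$ we have $E_xy_i^2\le\mu^2+W^2$. Lemma S.2 then gives
$$|P_K(\mu)|\le(E_x\hat P_K^2)^{1/2}\le CW^p3^K(1+\mu^2/W^2)^{K/2}.\tag{S.1}$$
If $|\mu|>W$, then $K\le\mu^2/(\kappa_2a)^2$, so (S.1) is at most $C|\mu|^p\exp\{2\mu^2/(\kappa_2a)^2\}$. In that case also $P(|z|\le W/2)\le2e^{-c\mu^2/a^2}$, with $c$ independent of $\kappa_2$. Thus, for large $\kappa_2$ and $|\mu|>W$,
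$$P(|z|\le W/2)\{E_x\hat P_K^2+|\mu|^{2p}\}\le C|\mu|^{2p}e^{-c\mu^2/(2a^2)}\le C(a/\sqrt K)^{2p}.\tag{S.2}$$
On $|z|\le W/2$ we have $E_x\{\Psi^2(z,y)\mid z\}\le C(W+|\mu|)^{2p}$. Using (S.1) for $|\mu|\le W$, and (S.2) otherwise, we obtain $E_xT_*^2\le C_1^Ka^{2p}$.

The bias equals
$$P(|z|\le W/2)\{P_K(\mu)-F(\mu)\}-E_x(D;|z|>W/2).$$
The first term is $O\{(a/\sqrt K)^p\}$. This follows from Lemma S.2 if $|\mu|\le W$, and from (S.2) otherwise.

For the second term, suppose first that $|\mu|\ge W/4$, which exceeds $a$. The Taylor argument of Lemma A.3 gives
$$E_x|D|\le C|\mu|^{p-2}a^2\le C|\mu|^{p-1}a/\sqrt K.$$
If $|\mu|<W/4$, then $P(|z|>W/2)\le2e^{-cK}$ and $E_xD^2\le CW^{2p}$. The term is then at most $CW^pe^{-cK/2}\le C(a/\sqrt K)^p$. Finally, $a/\sqrt K\le C\rho$ by the choice of $K$. □

**Proof of Lemma A.5.** The bounds on $\rho$ follow from its definition. Next, $\rho_2(n,N)\ge\rho_2(N,N)$. If $p$ is not even, this gives $N\rho_2^{d/s}\ge N^c$ directly. For even $p$, the exponent of $N$ is $(2sp-d)/(2sp+dp-d)$, which is positive by Assumption 4.

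For even $p$ we have $N\rho^{2+d(p-1)/(sp)}\ge1$. For other $p$ we have $N\rho^{2+d/s}\ge1/\Lambda$, where $\Lambda\le\log(e+n)$. Both exponents of $\rho$ strictly exceed the one in the second part of (A.1). That part follows because $\rho\le n^{-c}$.

For the first part, note that $a_J^2\asymp\rho^2+(N\rho^{d/s})^{-1}$. For even $p$, it follows from $n\rho^2\ge1$ and $\rho\ge\rho_2$. For other $p$, we have $a_J^2\le C\Lambda\rho^2$. If $c_2$ is small, then
$$\Gamma(a_J/\rho)^{2p-2}\le Ce^{\Lambda/2}\Lambda^{p-1}\le Ce^\Lambda/\Lambda\le Cn\rho^2.$$
The last step uses $n\rho^2\ge\max\{1,(e^\Lambda-e)/\Lambda\}$. Finally, $K=O(\log n)$, whereas $t_J\ge n^c$. □

**Proof of Lemma A.6.** The law underlying $E_j$ is $P^0$ conditioned on $\theta_j=0$. Hence $E_j\tau_j\le2E^0\tau_j$, and the first claim follows.

The density of $P^0$ relative to that law is $\ell_0(\tau_j,S_j)$. Put $Z_j=(\ell_1/\ell_0)(\tau_j,S_j)-1\ge-1/2$. Optional stopping gives $E^0Z_j=E_j(\ell_1-\ell_0)=0$. Since $-\log(1+z)\le-z+z^2$ for $z\ge-1/2$, we get $\mathrm{KL}\le\sum_jE^0Z_j^2$. This is the stated bound. □

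**Proof of Lemma A.7.** The first inequality follows from Taylor's formula when $a^2(\tau+B_\tau^2)\le1$, and is trivial otherwise.

Put $B^*=\sup_{t\le\tau}|B_t|$. Let $\tau'$ be the first time that the continuous martingale $\cosh(aB_t)e^{-a^2t/2}$ reaches 2. By optional stopping,
$$E(L_a;L_a>2)\le E(L_a;\tau'\le\tau)=2P(\tau'\le\tau)\le2P(aB^*\ge1).$$
Now $\sum_aa^{-2}1\{aB^*\ge1\}\le\tfrac43B^{*2}$, and Doob's inequality gives $EB^{*2}\le4E\tau$. □

**Proof of Lemma A.8.** Expand $e^{\theta x-\theta^2t/2}=\sum_i\theta^iH_i(t,x)/i!$. Here $H_i(t,x)=E(x+\sqrt{-t}\,Z)^i$ with $Z$ standard normal, so $|H_i(t,x)|\le(|x|+\sqrt{it})^i$. By Lemma S.3 with $q=2i$, and since $\tau\le k'$,
$$\|H_i(\tau,B_\tau)\|_2\le(4\sqrt i)^i(E\tau^i)^{1/2}\le(4\sqrt{ik'})^i(E\tau/k')^{1/2}.$$
The terms with $i<K'$ cancel in $\ell_1-\ell_0$. Using $i!\ge(i/e)^i$,
$$\|\ell_1-\ell_0\|_2\le(E\tau/k')^{1/2}\sum_{i\ge K'}\big(4eA'\sqrt{k'/i}\big)^i\le2\zeta^{K'}(E\tau/k')^{1/2}.$$
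Apply Lemma A.6, with $\ell_0\ge1/2$. □

### S3. Proof of the result for semiparametric models

**Proof of Theorem 3.** Let $U$ be uniform on $[0,1]^d$, and put $\varphi(x,U)=12\sum_{j\ge2}(x_j-\frac12)(U_j-\frac12)$. The three projections $\Pi m(x)$ are, respectively,
$$E\Big\{\sum_jm(x_j,U_{-j})-(d-1)m(U)\Big\},$$
$$E\{m(x_1,U_{-1})+\varphi(x,U)m(U)\},\qquad E[\{1+\varphi(x,U)\}m(x_1,U_{-1})].$$
Each formula has at most $d+1$ terms. Each term evaluates $m$ at a point obtained by replacing some coordinates of $x$ with those of $U$, and has a bounded coefficient that is affine in $x$. In particular, $\Pi$ is bounded on $L_p$ and on $L_\infty$.

For the lower bound, the two vanishing moments of $\psi_0$ give $\Pi f_\theta=0$. Cases 1–6 therefore apply with $m=f_\theta$.

For the upper bound, form the replicates of Step 1 with $G=0$. For each cell $I$ and each $i\le\tilde k=\lfloor k/(2d+3)\rfloor$, draw an independent copy of $U$. For each term of the projection formula, the evaluation point lies in the same cell for all $x\in I$. Assign to that term an unused replicate of this cell, and substitute it for $m$. Subtract the resulting expression, without the expectation, from an unused replicate of $I$. Call the difference $\tilde R_{I,i}$.

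These assignments require no responses. For each term, the number of replicates assigned from a given cell is a sum of independent indicators with mean $\tilde k\ge N^c$. By the Chernoff bound, with probability tending to one no cell supplies more than $(2d+3)\tilde k\le k$ replicates.

No replicate is assigned twice. Hence the $\tilde R_{I,i}$ are independent, and identically distributed within a cell. They are polynomials of bounded degree, their values are uniformly sub-Gaussian, and each costs a bounded number of labels. Their mean is $\mu-\Pi\mu$, and
$$\|(\mu-\Pi\mu)-(m-\Pi m)\|_p\le C\|\mu-m\|_p\le C\rho.$$
Thus Lemma A.1 holds for $\tilde R$, with $m-\Pi m$ in place of $f$ and $\tilde k$ in place of $k$. The rest of Section A.1 uses the data only through that lemma, so the upper bound follows. □
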